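# Model-free Inference on Explained Variation in High-dimensional Regression with Dense Effects and Dependent Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The share of an outcome's variance that many covariates explain can be estimated even when their individual effects cannot. Chen (2022) derived a normal limit for a weighted estimating equation estimator of this share, assuming a linear model, independent covariates and eight moments. We show that this estimator can be inconsistent when the covariates are only uncorrelated. We then construct a sequential estimating equation that is exactly unbiased whatever the dependence. When the dimension is proportional to the sample size, its solution is asymptotically normal and has a consistent variance estimate. This requires only a known covariate covariance, $4+\delta$ moments and nondegenerate noise. No regression model is assumed, and the effects are unrestricted. The generality costs no precision: the procedure reproduces the limit laws of Chen's estimator and of the random effects maximum likelihood estimator under the conditions for which those laws were derived. If the covariance is unknown, $n(\log n)^{13}$ supplementary covariate vectors give the same limit.

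## 1 Introduction

The variation explained by a large set of covariates is the target of heritability studies and of studies of environmental mixtures. If few covariates matter, it can be estimated from a sparse regression fit (Verzelen and Gassiat, 2018; Cai and Guo, 2020). This paper concerns dense effects, with the dimension $p$ proportional to the sample size $n$.

One family of methods for this setting weights the outcome by a function of the covariate Gram matrix. It includes the random effects likelihood (Yang et al, 2010) and EigenPrism (Janson et al, 2017). For fixed effects, Dicker and Erdogdu (2016) proved asymptotic normality of the likelihood estimator with normal data. Hu and Li (2022) allowed independent symmetric sub-Gaussian covariates and heteroscedastic errors independent of them. Chen (2022) proposed a closed-form weighted estimator. Theorem 2 of that paper gives its normal limit in a linear model with i.i.d. covariates, an independent error and eight moments, provided the covariates have the normal kurtosis or the largest effect vanishes. Wang and Lin (2026) obtained consistency and rates for related equations when the covariates are linear combinations of independent variables. All these results rest on independent components, which decorrelating the covariates does not produce.

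A second family uses an unweighted quadratic statistic (Dicker, 2014; X. Chen et al, 2024; Hu et al, 2025). Kong and Valiant (2018) showed that its U-statistic form is root-$n$ consistent under fourth moments, with neither independence nor a linear model. Its variance, however, can be several times that of the weighted estimators. Livne et al (2022) and Livne (2023) reduced this variance by subtracting statistics with mean zero.

We give a procedure that has the precision of the first family and is valid under nearly the assumptions of the second. To our knowledge, no earlier procedure has both properties. Compared with Theorem 2 of Chen (2022), our limit theorem drops the linear model, the independence of the covariates, the independence of the error and the condition on kurtosis or effect size. It lowers eight moments to $4+\delta$ and gives a polynomial rate for the coverage error. We also treat unknown covariance with supplementary covariate data, which that paper left open.

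Our corrections have mean zero, as in Livne et al (2022). Their form is suggested by the method of characteristics in random matrix theory, in which a resolvent with a moving spectral parameter is nearly a martingale (see von Soosten and Warzel, 2019). The new step is to replace that approximate martingale by an exact one computable from the data.

Section 2 formulates the problem and defines the estimator. Section 3 contains the limit theorem and the confidence interval. Section 4 compares the estimator with existing ones, Section 5 treats unknown covariance, and Section 6 discusses limitations. All proofs are in the Supplemental Material.

## 2 Sequential estimating equation approach to explained variation

### 2.1 Formulation of the problem

Let $(Y_i,X_i)$, $i=1,\dots,n$, be i.i.d., with $X_i\in\mathbb R^p$ and nonsingular $\Sigma=\mathrm{var}(X_i)$. As in the theorems of Chen (2022), the means are zero and, until Section 5, $\Sigma$ is known. Put $z_i=\Sigma^{-1/2}X_i$, and let $(z,y)$ be a generic observation with law $P$. Define
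$$
\alpha=E(yz),\qquad \theta=\|\alpha\|^2,\qquad \sigma_Y^2=Ey^2,\qquad r^2=\theta/\sigma_Y^2 .
$$
Thus $r^2$ is the proportion of variance explained by the best linear predictor. In a linear model it is the usual explained variation. We normalize $\sigma_Y^2=1$. The proposed estimator and interval are scale invariant and do not use this value.

Let $Y$ be the outcome vector, $Z$ the matrix with rows $z_i^t$, and $M=ZZ^t/p$. The estimator of Chen (2022) is
$$
\hat r_\lambda^2=\frac{\mathrm{tr}\{W_\lambda(YY^t-I)\}}{\mathrm{tr}\{W_\lambda(M-I)\}},\qquad W_\lambda=(M-I)(I+\lambda M)^{-2}. \tag{1}
$$
The next result shows that it must be modified if independence is dropped.

*Proposition 1.* Let $p=n$ and $0<r<1$. Let $\rho\sim\mathrm{Bernoulli}(1/2)$, $\zeta\sim N(0,I_p)$ and $\epsilon\sim N(0,1-r^2)$ be independent, and put
$$
z=\sqrt2\,\{\rho\zeta_1,(1-\rho)\zeta_2,\dots,(1-\rho)\zeta_p\}^t,\qquad y=r\sqrt2\,\rho\zeta_1+\epsilon .
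$$
For every $\lambda>0$, $\hat r_\lambda^2$ converges in probability to a constant strictly smaller than $r^2$.

Here the model is linear, the error is normal and independent, and $\mathrm{var}(z)=I$. Rotating $z$ makes the effects dense without changing (1).

### 2.2 Sequential estimating equation

Divide the sample into $K\ge2$ consecutive blocks $I_1,\dots,I_K$ of size $m$. We take $n=Km$, discarding fewer than $K$ observations if necessary. Let $\gamma=p/n$, choose $0<\kappa<\min(1,1/\gamma)$, and put $c=1-\gamma\kappa$. Define
$$
d_a=\frac1n\sum_{i\in I_a}Y_iz_i,\qquad H_a=\frac1n\sum_{i\in I_a}(z_iz_i^t-I),\qquad S_a=\frac1n\sum_{i\le am}z_iz_i^t,
$$
$$
R_a=\Big\{\Big(1-\frac{\kappa a}{K}\Big)I+\frac\kappa cS_a\Big\}^{-1},\qquad b_a=\frac1cR_a(d_1+\dots+d_a). \tag{2}
$$
The vector $\kappa b_a$ is a ridge estimate from the first $a$ blocks, with a penalty that decreases in $a$. Starting from $B_0=I$, $g_0=0$ and $T_0=0$, compute
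$$
\begin{aligned}
B_a&=B_{a-1}-\kappa R_{a-1}H_aR_{a-1},\\
g_a&=g_{a-1}+B_{a-1}d_a-\kappa R_{a-1}H_ab_{a-1},\\
T_a&=T_{a-1}+2d_a^tg_{a-1}-\kappa\,b_{a-1}^tH_ab_{a-1}.
\end{aligned} \tag{3}
$$
Set $\hat\theta(\kappa)=KT_K/(K-1)$.

For independent covariates and large $K$, $B_a$ and $g_a$ track $R_a$ and $b_a$, and this gives the estimator its precision. For arbitrary covariates, $Ed_a=\alpha/K$ and $EH_a=0$ give in turn $EB_a=I$, $Eg_a=a\alpha/K$ and $E\hat\theta(\kappa)=\theta$. The derivative $\hat\theta'(\kappa)$, obtained by differentiating (2) and (3), therefore has mean zero.

Let $\hat\sigma_Y^2=Y^tY/n$. For a real weight $w$, define the estimating function and its root by
$$
G(x)=\hat\theta(\kappa)+w\hat\theta'(\kappa)-x\hat\sigma_Y^2,\qquad
\tilde r^2=\frac{\hat\theta(\kappa)+w\hat\theta'(\kappa)}{\hat\sigma_Y^2}. \tag{4}
$$
Every $(\kappa,w)$ gives valid inference. A specific choice is recommended in Section 4.

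## 3 Inference on the explained variation

### 3.1 Asymptotic properties of the proposed estimator

The law $P$ may change with $n$. We assume the following for fixed constants $q\in(2,4]$ and $C_0$.

1. $E|y|^{2q}\le C_0$, and $E|u^tz|^{2q}\le C_0$ for every unit vector $u$.
2. $n/p\to\xi\in(0,\infty)$ and $2\le K\le n^{o(1)}$.
3. $E\{\mathrm{var}(y\mid z)\|z\|^2\}\ge p/C_0$.

Condition 3 serves only to keep the limit from degenerating. The conditions allow mixtures, elliptical covariates, nonlinear regression functions, heteroscedasticity and the model of Proposition 1. In particular, $\|z\|^2/p$ need not concentrate and the Marchenko–Pastur law may fail. Unless stated otherwise, $\kappa\in(0,\min(1,\xi))$ and $w$ are fixed.

*Theorem 1.* Under conditions 1–2, $E\hat\theta(\kappa)=\theta$, $E\hat\theta'(\kappa)=0$ and $EG(r^2)=0$. The variances of $\hat\theta(\kappa)$ and $\hat\theta'(\kappa)$ are $O(1/n)$, and $\tilde r^2-r^2=O_p(n^{-1/2})$.

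*Theorem 2.* Under conditions 1–3, let $x$ be a bounded nonrandom sequence and $v^2(x)=n\,\mathrm{var}\{G(x)\}$. Then $v(x)$ is bounded away from $0$ and $\infty$. The Kolmogorov distance between $\sqrt n\{G(x)-EG(x)\}/v(x)$ and $N(0,1)$ is $O(n^{-\eta})$, where $\eta>0$ depends only on $q$. In particular,
$$
\sqrt n\,(\tilde r^2-r^2)/v(r^2)\to N(0,1)\quad\text{in distribution.}
$$
If $(\kappa,w)$ is replaced by statistics converging to it in probability, $G(x)$ and $\tilde r^2$ change by $o_p(n^{-1/2})$.

The case $r^2=0$ is included. Since $P$ may vary with $n$, the normal approximation is uniform over all laws satisfying the conditions.

### 3.2 Variance estimate for approximate inference

Put $s_a=1-a/K$. For vectors $u,u'$, and with $B,g,R,b$ evaluated at index $a-1$, define
$$
\begin{aligned}
\ell_a(z,y;u,u')=\frac K{K-1}\Big[&2y\,z^t(g+s_aBu)-\kappa(z^tb)^2-2\kappa s_a(z^tb)(z^tRu)\\
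&-\kappa s_as_{a+1}(z^tRu)(z^tRu')\Big],
\end{aligned} \tag{5}
$$
and let $L_a=\ell_a+w\,\partial_\kappa\ell_a-xy^2$. We show below that $v^2(x)$ is the average over blocks of the expected variance of $L_a(\cdot;\alpha,\alpha)$.

This variance has degree four in the unknown $\alpha$. We substitute four independent unbiased estimates, a device related to the split-sample variance estimates of Kline et al (2020). For $a<K$, divide the observations after block $a$ into four nonrandom groups of nearly equal size. Let $\tau_{a1},\dots,\tau_{a4}$ be the group means of $Y_iz_i$. None is needed for $a=K$, because $s_K=0$. Define
$$
\hat v^2(x)=\frac1K\sum_{a=1}^K\widehat{\mathrm{cov}}_a\{L_a(\cdot;\tau_{a1},\tau_{a2}),\,L_a(\cdot;\tau_{a3},\tau_{a4})\}, \tag{6}
$$
where $\widehat{\mathrm{cov}}_a$ is the sample covariance over block $a$, with divisor $m-1$. Let $\hat v$ be the square root of its positive part.

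*Theorem 3.* Under conditions 1–3, for bounded nonrandom $x$, $E\hat v^2(x)=v^2(x)$ and $E|\hat v^2(x)-v^2(x)|=O(n^{-\eta})$. The interval
$$
\tilde r^2\pm\Phi^{-1}(1-\beta/2)\,\frac{\hat v(\tilde r^2)}{\sqrt n\,\hat\sigma_Y^2} \tag{7}
$$
covers $r^2$ with probability $1-\beta+O(n^{-\eta})$, for some $\eta>0$ depending only on $q$. If $(\kappa,w)$ is replaced by statistics converging to it in probability, the coverage still tends to $1-\beta$.

## 4 Comparison with the existing approaches

For the comparison only, we use the following condition from Bai and Zhou (2008).

4. $\sup_{\|A\|\le1}E(z^tAz-\mathrm{tr}A)^2=o(p^2)$.

Conditions 1–3 of Chen (2022) imply our conditions 1, 3 and 4, with $q=4$. Define
$$
\lambda(\kappa)=\frac{\gamma\kappa}{(1-\kappa)(1-\gamma\kappa)},\qquad \psi(\kappa)=1+\frac{\gamma\kappa^2}{1-\kappa},\qquad \phi(\kappa)=\kappa\psi(\kappa).
$$
The function $\lambda(\kappa)$ increases from $0$ to $\infty$ over the admissible range. With $V=I+\lambda M$, the likelihood equation of the normal random effects model is
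$$
n^{-1}\mathrm{tr}(V^{-1})\,Y^tV^{-1}Y=Y^tV^{-2}Y. \tag{8}
$$
A root $\hat\lambda$ gives the estimator $\hat r^2_{ML}=\hat\lambda/(1+\hat\lambda)$.

*Theorem 4.* Suppose conditions 1–4 hold and $K\to\infty$. In each statement, $\delta_n$ is a nonrandom sequence tending to zero.

(a) Fix $\lambda>0$. Let $\lambda(\kappa)=\lambda$, $w=\phi/\phi'$ and $x=\psi'/\phi'$. Then
$$
\hat r_\lambda^2=G(x)+x+\delta_n+o_p(n^{-1/2}).
$$
If $Y$ is replaced by $Y/\hat\sigma_Y$ in (1), then $\hat r_\lambda^2=\tilde r^2+\delta_n+o_p(n^{-1/2})$.

(b) Suppose $r^2$ has a limit in $(0,1)$. Let $\lambda(\kappa)=r^2/(1-r^2)$ and $w=\kappa-r^2\kappa^2$. Every consistent root of (8) satisfies
$$
\hat r_{ML}^2=\tilde r^2+\delta_n+o_p(n^{-1/2}).
$$

The statistic $G(x)+x$ uses $\sigma_Y^2=1$, as (1) does. It is exactly unbiased for $r^2$ and is asymptotically normal by Theorem 2. Suppose $\sqrt n(\hat r_\lambda^2-r^2)\to N(0,v_\lambda^2)$, as in Theorem 2 of Chen (2022). Comparing the two limits forces $\sqrt n\,\delta_n\to0$, so the proposed statistic has that same limit. The argument applies equally to the likelihood estimator. Where $\sqrt n\,\delta_n$ does not vanish, it is a bias of the older estimator.

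We recommend the choice in (b), with $r^2$ replaced by a preliminary value of (4) truncated to a compact subinterval of $(0,1)$. To illustrate the gain, take normal data with $p=n$ and $r^2=2/3$. Theorem 4(b) and Theorem 3.3 of Hu and Li (2022) give the asymptotic variance $88/81$. The unweighted moment estimator has asymptotic variance $2/\xi+4r^2-2r^4=34/9$, about $3.5$ times as large.

## 5 Inference with supplementary covariate data

Now let $\Sigma$ be unknown, and suppose $N$ further independent copies of $X_1$ are observed. The plug-in bound of Kong and Valiant (2018) needs $N$ of order at least $n^2$ to reach the root-$n$ rate. A nearly linear $N$ suffices for our procedure.

Split the supplementary sample into parts $0,\dots,2K$, each of size $N'=\lfloor N/(2K+1)\rfloor$. For $l\ge1$, let $\hat\Sigma_l$ be the average of $XX^t$ over part $l$. For a subset $J$ of part $0$, put $\Sigma_J=\sum_{i\in J}X_iX_i^t/N'$. Call $J$ admissible if
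$$
X_iX_i^t\preceq (N/n)^{1/3}p\,\Sigma_J\quad\text{for all }i\in J.
$$
Unions of admissible sets are admissible. Let $\hat\Sigma_0=\Sigma_J$ for the largest one. It is found by repeatedly deleting violators, as in Dunagan and Vempala (2004). Next put
$$
\Omega_0=\hat\Sigma_0^{-1},\qquad \Omega_l=\Omega_{l-1}+\Omega_0(I-\hat\Sigma_{K+l}\Omega_{l-1}),\quad l=1,\dots,K.
$$
This is a Neumann series with independent factors, an idea used by Robins et al (2008) and Kong and Valiant (2018).

Compute (2)–(7) with $X_i$ in place of $z_i$ and with
$$
H_a^*=\frac1n\sum_{i\in I_a}X_iX_i^t-\frac{\hat\Sigma_a}K,\qquad
R_a^*=\Big\{\Big(1-\frac{\kappa a}K\Big)\hat\Sigma_0+\frac\kappa cS_a\Big\}^{-1},\qquad
B_0^*=\frac{\Omega_K+\Omega_K^t}2 .
$$
Mark the results with a star, and define them arbitrarily if $\hat\Sigma_0$ is singular.

*Theorem 5.* Suppose conditions 1–3 hold, $K\ge\log n$ and $N/(nK^{12})\to\infty$. For any nonsingular $\Sigma$,
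$$
\tilde r^{2}_*-\tilde r^2=o_p(n^{-1/2}),\qquad \hat v_*^{2}(\tilde r_*^{2})-\hat v^2(\tilde r^2)=o_p(1).
$$
This also holds when $(\kappa,w)$ is replaced by statistics converging to it in probability.

With $K=\lceil\log n\rceil$, a supplementary sample of size $n(\log n)^{13}$ therefore preserves both the asymptotic coverage of (7) and the equivalences in Theorem 4. The eigenvalues of $\Sigma$ are unrestricted, and $p$ may exceed $n$.

## 6 Discussion

Theorems 2 and 3 give valid inference without a model for the outcome or for the dependence among covariates. Theorem 4 shows that nothing is lost to first order when the covariates are in fact independent.

Some limitations remain. The estimator depends on the order of the observations, although under the conditions of Theorem 4 the effect is $o_p(n^{-1/2})$. When condition 4 fails, the interval is valid but we make no claim that it is shortest. Theorem 4 omits the unweighted case $\lambda=0$. The exponents in Theorems 2, 3 and 5 are not optimized, and finite-sample performance has not been studied here.

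---

# Supplemental Material

## S1 Proofs of Theorems

We let $\kappa$ vary over a closed complex disc $\mathcal D$ centered at the real value under study. The disc is so small that, for large $n$, $|c|$, $|\kappa|$ and the real part of $\mu=c(1-\kappa\omega)/\kappa$ exceed a positive constant for all $0\le\omega\le1$. All statistics are then analytic in $\kappa$. Transposes and covariances are taken without conjugation. By Cauchy's formula, a moment bound that is uniform on $\mathcal D$ passes to derivatives and to suprema over a smaller concentric disc.

Constants $C$ do not depend on $n$, $K$ or $\kappa$. The exponent $\eta$ may decrease from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm. We write $|U|_s$ for the $L^s$ norm of the Euclidean norm of $U$, or of its Frobenius norm if $U$ is a matrix. The symbols $P\ell$, $\mathrm{var}_P$ and $\mathrm{cov}_P$ refer to integration over a fresh $(z,y)$. A superscript $(i)$ means that $(z_i,Y_i)$ is replaced by zero.

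We use the Efron–Stein inequality in the form $E|F-EF|^2\le\sum_iE|F-F_i|^2$, where $F_i$ is any statistic not involving observation $i$.

Condition 1, with the Minkowski and Hölder inequalities, gives for nonrandom matrices $A,A'$
$$
|Az|_{2q}\le C\|A\|_F,\qquad |yAz|_q\le C\|A\|_F,\qquad |Azz^tA'|_q\le C\|A\|_F\|A'\|_F. \tag{S1}
$$
With both sums over the same index set, consider
$$
R=\Big\{(1-\kappa\omega)I+\frac{\kappa}{nc}\sum z_lz_l^t\Big\}^{-1},\qquad k=R\Big(\frac1{nc}\sum Y_lz_l+f\Big).
$$
Here $\kappa R/c=(S+\mu I)^{-1}$ with $S\succeq0$. The singular value decomposition gives
$$
\|R\|\le C,\qquad \|k\|\le C(\hat\sigma_Y+\|f\|), \tag{S2}
$$
and $|\hat\sigma_Y|_{2q}\le C$. If $i$ is in the index set and $f$ does not involve observation $i$, the Sherman–Morrison formula gives
$$
R-R^{(i)}=-\frac{\kappa\chi_i}nR^{(i)}z_iz_i^tR^{(i)},\qquad
k-k^{(i)}=\frac{\chi_i}nR^{(i)}z_i(Y_i-\kappa z_i^tk^{(i)}), \tag{S3}
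$$
where $\chi_i=(c+\kappa z_i^tR^{(i)}z_i/n)^{-1}$. For $k=Rf$, the same formula holds with $Y_i$ omitted. Since $\mathrm{Re}\,z^t(S+\mu I)^{-1}z\ge\mathrm{Re}\,\mu\,\|(S+\mu I)^{-1}z\|^2$,
$$
|\chi_i|\le C,\qquad |\chi_i|\,\|R^{(i)}z_i\|^2\le Cn. \tag{S4}
$$

**Proof of Theorem 1.** The pair $(d_a,H_a)$ is independent of earlier blocks and has mean $(\alpha/K,0)$. Given the first $a$ blocks, for $l\ge a$, $B_l$ therefore has mean $B_a$ and $g_l$ has mean $g_a+(l-a)B_a\alpha/K$. Summing the last line of (3),
$$
E(T_K\mid\text{first }a\text{ blocks})=T_a+2s_a\alpha^tg_a+s_as_{a+1}\alpha^tB_a\alpha. \tag{S5}
$$
At $a=0$ this gives $E\hat\theta=\theta$. Taking successive differences gives
$$
\hat\theta-\theta=\frac1n\sum_{a=1}^K\sum_{i\in I_a}\{\ell_a(z_i,Y_i;\alpha,\alpha)-P\ell_a(\cdot;\alpha,\alpha)\}. \tag{S6}
$$
The summands are martingale differences. Put $h_a=g_a+s_aB_a\alpha$. Then $h_0=\alpha$ and
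$$
h_a-h_{a-1}=\frac1n\sum_{i\in I_a}\big\{B_{a-1}(Y_iz_i-\alpha)-\kappa R_{a-1}(z_iz_i^t-I)(b_{a-1}+s_aR_{a-1}\alpha)\big\}. \tag{S7}
$$
Orthogonality of martingale differences, (S1) and (S2) give in turn
$$
|B_a|_2^2\le p+Cp^2/n,\qquad |B_a\alpha|_2^2\le 1+Cp/n,\qquad |h_a|_2\le C.
$$
Since $g_{a-1}+s_aB_{a-1}\alpha=h_{a-1}-B_{a-1}\alpha/K$, each summand in (S6) is bounded in $L^2$. Hence $|\hat\theta-\theta|_2\le Cn^{-1/2}$ on $\mathcal D$. Cauchy's formula gives the assertions about $\hat\theta'$. Finally, $|\hat\sigma_Y^2-1|_2\le Cn^{-1/2}$ gives the assertion about $\tilde r^2$. ∎

**Proof of Theorem 2.** Theorem 1 bounds $v(x)$ from above. For the lower bound, expand (3) as
$$
B_a=I-\kappa\sum_{l\le a}R_{l-1}H_lR_{l-1},\qquad g_a=\sum_{l\le a}(B_{l-1}d_l-\kappa R_{l-1}H_lb_{l-1}). \tag{S8}
$$
It follows that
$$
G(x)=U+\sum_a\mathrm{tr}(H_aA_a)-x\hat\sigma_Y^2 .
$$
Here $A_a$ does not involve block $a$, and $U$ is the average of $Y_iY_jz_i^tz_j$ over the $n(n-m)/2$ pairs lying in different blocks.

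Let $U^\circ$ be the same average with $\epsilon_i=Y_i-E(Y_i\mid z_i)$ in place of $Y_i$. Conditioning on $Z$ shows that $U^\circ$ is uncorrelated with $U-U^\circ$ and with $\hat\sigma_Y^2$. For $l\in I_a$, the product $\epsilon_i\epsilon_jz_i^tz_j\,\mathrm{tr}\{(z_lz_l^t-I)A_a\}$ also has mean zero. If $l\notin\{i,j\}$, integrate out $z_l$; otherwise integrate out $Y_l$ given $z_l$. With $\Gamma=E\{\mathrm{var}(y\mid z)zz^t\}$, condition 3 now gives
$$
v^2(x)\ge n\,\mathrm{var}(U^\circ)=\frac{2\,\mathrm{tr}(\Gamma^2)}{n-m}\ge\frac{2(\mathrm{tr}\,\Gamma)^2}{np}\ge\frac{2\gamma}{C_0^2}.
$$

We next control the conditional variances. Take $(u,u')$ in (5) to be $(\alpha,\alpha)$ or either pair used in (6). By (S8), $\ell_a$ is a linear combination of functions $y\,z^tu_1$ and $(z^tu_1)(z^tu_2)$, with nonrandom coefficients of total modulus $O(K)$. The vectors $u_1,u_2$ are elementary in the sense of Section S3.

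In functions of the first type, $|u_1|_q\le C\sqrt K$ by Lemma S.1. There are three functions of the second type. For these, $\|u_1\|\|u_2\|$ has $L^q$ norm at most $CK$, because $|b_{a-1}|_{2q}\le C$ and $b_{a-1},\tau_{a1},\dots,\tau_{a4}$ are independent.

The $P$-covariance of two such functions, or of one with $y^2$, is a multilinear form of bounded norm in at most four elementary vectors. Apply Lemma S.2, writing $\partial_\kappa\ell_a$ as a Cauchy integral. For any two versions $L_a,\bar L_a$ with the above arguments, we obtain
$$
|L_a(z,y)|_q\le CK^{3/2},\qquad E\big|\mathrm{cov}_P(L_a,\bar L_a)-E\,\mathrm{cov}_P(L_a,\bar L_a)\big|=O(n^{-\eta}), \tag{S9}
$$
uniformly in $a$ and on a smaller disc.

We use the following theorem of Heyde and Brown (1970). Let $D_i$ be martingale differences with total variance one, let $\mathcal V$ be the sum of their conditional variances, and let $0<s\le1$. The Kolmogorov distance of $\sum D_i$ from $N(0,1)$ is at most
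$$
C_s\Big(\sum E|D_i|^{2+2s}+E|\mathcal V-1|^{1+s}\Big)^{1/(3+2s)}.
$$
By (S6), we may take $D_i=\{L_a(z_i,Y_i;\alpha,\alpha)-PL_a\}/\{\sqrt n\,v(x)\}$ for $i\in I_a$. Then $\mathcal V=\sum_a\mathrm{var}_P(L_a)/\{Kv^2(x)\}$ and $E\mathcal V=1$.

Choose $2+2s<q$. By (S9), the first term is at most $n^{-s+o(1)}$. Also $|\mathcal V-1|_1=O(n^{-\eta})$ and $|\mathcal V-1|_{q/2}\le CK^3$, so interpolation makes the second term polynomially small. This proves the normal approximation. The limit for $\tilde r^2$ follows from $\tilde r^2-r^2=G(r^2)/\hat\sigma_Y^2$.

Finally, the suprema of $|\hat\theta'|$ and $|\hat\theta''|$ over a smaller disc are $O_p(n^{-1/2})$. This gives the assertion for estimated $(\kappa,w)$. ∎

**Proof of Theorem 3.** Given all blocks except $a$, the $a$th sample covariance in (6) is unbiased for the corresponding $P$-covariance. That covariance is affine in each $\tau_{aj}$. These four vectors have mean $\alpha$ and are independent of each other and of the earlier blocks. Its expectation is therefore $E\,\mathrm{var}_PL_a(\cdot;\alpha,\alpha)$. Hence $E\hat v^2(x)=v^2(x)$.

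The von Bahr–Esseen inequality states that $E|\sum U_i|^s\le2\sum E|U_i|^s$ for independent centered real variables and $1\le s\le2$. Apply it conditionally, with $s=q/2$ for the mean of the products and $s=2$ for the two sample means. Each sample covariance is then within $CK^3m^{-(1-2/q)}$ of its conditional mean in $L^1$. With (S9), this gives $E|\hat v^2(x)-v^2(x)|=O(n^{-\eta})$.

The function $\hat v^2(x)$ is a quadratic polynomial in $x$. Its coefficients are thus within $O(n^{-\eta})$, in $L^1$, of bounded constants. Also, $|\tilde r^2-r^2|\le n^{-1/4}$ except with probability $O(n^{-1/2})$. The coverage statement follows from Markov's inequality, Theorem 2 and the identity $\hat\sigma_Y^2(\tilde r^2-r^2)=G(r^2)$.

For estimated $(\kappa,w)$, note that $\hat v^2$ is quadratic in $(w,x)$ and analytic in $\kappa$. The preceding bounds hold on a complex disc, where its mean is bounded by the proof of Theorem 1. By Cauchy's formula, the mean is locally Lipschitz and the deviation from the mean vanishes locally uniformly in probability. ∎

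**Proof of Theorem 4.** Let $\lambda=\lambda(\kappa)$, $Q=Y^tV^{-1}Y/n$ and $\hat c=\mathrm{tr}(V^{-1})/n$. Write $\doteq$ for equality up to a nonrandom $o(1)$ term plus an $o_p(n^{-1/2})$ term. Section S2 proves that
$$
Q\doteq c\{\hat\sigma_Y^2-\kappa\hat\theta(\kappa)\},\qquad \hat c\doteq c, \tag{S10}
$$
uniformly on a disc, and that these relations may be differentiated in $\kappa$. All the statistics involved are within $O_p(n^{-1/2})$ of bounded constants. Hence $\doteq$ is preserved by products, and by ratios whose denominators stay away from zero.

(a) We have
$$
W_\lambda=-\partial_\lambda\{(1+\lambda)V^{-1}\},\qquad MV^{-1}=(I-V^{-1})/\lambda,
$$
together with $(1+\lambda)c=\psi$ and $(1-c)/\lambda-c=-\kappa c$. With primes denoting derivatives in $\kappa$, (S10) yields
$$
\frac{\lambda'}nY^tW_\lambda Y\doteq\phi'\hat\theta+\phi\hat\theta'-\psi'\hat\sigma_Y^2,\qquad
\frac{\lambda'}n\mathrm{tr}\,W_\lambda\doteq-\psi',\qquad
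\frac{\lambda'}n\mathrm{tr}\{W_\lambda(M-I)\}\doteq\phi'.
$$
Since $\phi'\ge1$, substitution in (1) proves both assertions.

(b) Equation (8) reads $\lambda\,\partial_\lambda Q+(1-\hat c)Q=0$. Put
$$
x=\frac\lambda{1+\lambda}=\frac{\gamma\kappa}{1-\kappa+\gamma\kappa^2},\qquad\text{and note that}\qquad
\lambda\,\partial_\lambda=\frac{\kappa(1-\kappa)c}{1-\gamma\kappa^2}\,\partial_\kappa .
$$
Substitute (S10) and divide by $-\kappa c^2(1-\kappa+\gamma\kappa^2)/(1-\gamma\kappa^2)$. Uniformly for $x$ near $r^2$, the equation becomes
$$
\hat\theta(\kappa)+(\kappa-x\kappa^2)\hat\theta'(\kappa)-x\hat\sigma_Y^2+\delta_n(x)=o_p(n^{-1/2}).
$$
Here $\delta_n(\cdot)$ is nonrandom and tends to zero uniformly together with its derivative. At a consistent root $\hat x$, the last assertion of Theorem 2 gives
$$
\hat x-\delta_n(\hat x)-r^2=G(r^2)+o_p(n^{-1/2}).
$$
Let $x_n=r^2+o(1)$ solve $x_n-\delta_n(x_n)=r^2$. By the mean value theorem, $\hat x-x_n=G(r^2)+o_p(n^{-1/2})$. Since $G(r^2)=\tilde r^2-r^2+o_p(n^{-1/2})$, the result follows. ∎

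**Proof of Theorem 5.** The starred procedure is invariant under nonsingular linear maps of the covariates, so take $\Sigma=I$. Put $\Delta=K(n/N)^{1/3}$. Then $K^3\Delta\to0$ and $p/N'\le C\Delta^2$. By Lemma S.3, we may condition on a value of $\hat\Sigma_0$ with $\|\hat\Sigma_0-I\|\le C\Delta$. For $l\ge1$ and unit vectors $f,f'$, (S1) gives
$$
|(\hat\Sigma_l-I)f|_2\le C\Delta,\qquad |f^t(\hat\Sigma_l-I)f'|_2\le C/\sqrt{N'}=o(n^{-1/2}). \tag{S11}
$$
The recursion for $\Omega_l$ has the two forms
$$
\begin{aligned}
\Omega_l-I&=(I-\Omega_0\hat\Sigma_{K+l})(\Omega_{l-1}-I)+\Omega_0(I-\hat\Sigma_{K+l})\\
&=(I-\Omega_0)(\Omega_{l-1}-I)+\Omega_0(I-\hat\Sigma_{K+l})\Omega_{l-1}.
\end{aligned}
$$
The first form, independence and induction give $|(\Omega_l-I)f|_2+|(\Omega_l^t-I)f|_2\le C\Delta$. Iterating the second form and using $K\ge\log n$ gives
$$
|\alpha^tB_0^*\alpha-\theta|_2\le(C\Delta)^{K+1}+C/\sqrt{N'}=o(n^{-1/2}).
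$$

The matrix $H_a^*=H_a-(\hat\Sigma_a-I)/K$ has mean zero. Thus (S5) remains valid if $B_0^*$ is revealed at the start and $\hat\Sigma_a$ with block $a$. It follows that
$$
\hat\theta^*=\alpha^tB_0^*\alpha+\frac1n\sum_a\sum_{i\in I_a}\{\ell_a^*(z_i,Y_i;\alpha,\alpha)-P\ell_a^*\}+\frac\kappa{K-1}\sum_a\Xi_a .
$$
Each $\Xi_a$ is a sum of three bilinear forms in $\hat\Sigma_a-I$, with bounded coefficients and arguments among $b_{a-1}^*$ and $R_{a-1}^*\alpha$. By (S11), the last term is $o(n^{-1/2})$ in $L^2$.

The Hermitian part of $S_a+\mu\hat\Sigma_0$ is bounded below, so $\|R_a^*\|\le C$. The resolvent identity then gives $\|R_a^*-R_a\|\le C\Delta$ and $\|b_a^*-b_a\|\le C\Delta\|b_a\|$.

Replace the factors of each elementary vector one at a time, with $B_0^*\tau$ in place of a lone $\tau$. Both $H_a$ and $H_a^*$ are independent of the vector they multiply, and $B_0^*$ is independent of $\tau$. By (S11) and Lemma S.1, each vector changes by at most $C\sqrt K\Delta$ in $L^2$. The three quadratic terms of (5) change by at most $CK\Delta$ in $L^2$. Hence $|\ell_a^*-\ell_a|_2\le CK^{3/2}\Delta$ for all the arguments used.

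Martingale orthogonality and the Cauchy–Schwarz inequality now give
$$
\sqrt n\,|\hat\theta^*-\hat\theta|_2\le CK^{3/2}\Delta+o(1),\qquad E|\hat v_*^{2}(x)-\hat v^2(x)|\le CK^3\Delta .
$$
Both bounds tend to zero, uniformly on a disc and for bounded $(w,x)$. Cauchy's formula and the last paragraph of the proof of Theorem 3 complete the proof. ∎

**Proof of Proposition 1.** Let $f(x)=(x-1)/(1+\lambda x)^2$, so that $W_\lambda=f(M)$. The first column of $Z$ is orthogonal to all the others. It is thus an eigenvector of $M$, and its eigenvalue tends to $1$. Since $f(1)=0$ and $f$ is bounded, Chebyshev's inequality given $Z$ yields
$$
Y^tW_\lambda Y/n=(1-r^2)\,\mathrm{tr}(W_\lambda)/n+o_p(1).
$$
The spectral distribution of $M$ converges to the equal mixture of a point mass at zero and $\nu$, the law of twice a Marchenko–Pastur variable with ratio $1/2$. Hence
$$
\hat r_\lambda^2-r^2\to-\frac{r^2\int xf(x)\,d\nu}{1+\int(x-1)f(x)\,d\nu}.
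$$
Write $xf(x)=(1-1/x)\{x/(1+\lambda x)\}^2$. Both factors are strictly increasing, and the first has mean zero because $\int x^{-1}d\nu=1$. By Chebyshev's association inequality, $\int xf\,d\nu>0$. The denominator is at least one. ∎

## S2 Verifying the expansion (S10)

We compare the martingale differences of the two sides. The martingale decomposition of resolvent forms is standard; see Bai et al (2007). In Steps 1–4, $\kappa$ is real and all bounds are uniform in the indices. Let $E_j$ denote expectation given the first $j$ observations, and put
$$
R_{[j]}=\Big\{\Big(1-\frac{\kappa j}n\Big)I+\frac\kappa{nc}\sum_{i\le j}z_iz_i^t\Big\}^{-1},\qquad
k_j=R_{[j]}\Big\{\frac1{nc}\sum_{i\le j}Y_iz_i+\Big(1-\frac jn\Big)\alpha\Big\}.
$$
Then $R_{[am]}=R_a$, $k_{am}=b_a+s_aR_a\alpha$ and $|k_j|_{2q}\le C$.

**Step 1: the factors $\chi_i$ tend to one.** Let $\omega=j/n$ and $\varrho=\mathrm{tr}(R_{[j]})/p$, and let $\chi_i$, $i\le j$, refer to $R_{[j]}$. By (S3) and (S4), deleting one observation changes the trace by $O(1)$. Condition 4 then gives $1/\chi_i=c+\kappa\gamma\varrho+o(1)$ in $L^2$. Taking the trace of $R_{[j]}^{-1}R_{[j]}=I$,
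$$
1=(1-\kappa\omega)\varrho+\frac1p\sum_{i\le j}(1-c\chi_i)=(1-\kappa\omega)\varrho+\frac{\omega\kappa\varrho}{c+\kappa\gamma\varrho}+o(1)\quad\text{in }L^2.
$$
The function of $\varrho$ on the right has slope at least $1-\kappa$ and equals $1$ at $\varrho=1$. Thus $\varrho\to1$ and $\chi_i\to1$ in probability. Being bounded, $\chi_i$ converges in every $L^s$.

**Step 2: $R_{[j]}$ and $k_j$ are nearly martingales.** Put $R^\circ=R_{[j]}^{(j)}$ and $k^\circ=k_j^{(j)}$. The resolvent identity gives
$$
R^\circ-R_{[j-1]}=\frac\kappa nR^\circ R_{[j-1]},\qquad k^\circ-k_{j-1}=\frac1nR^\circ(\kappa k_{j-1}-\alpha).
$$
Combining this with (S3),
$$
\begin{aligned}
n(R_{[j]}-R_{[j-1]})&=-\kappa R_{[j-1]}(z_jz_j^t-I)R_{[j-1]}+F_j,\\
n(k_j-k_{j-1})&=R_{[j-1]}\{Y_jz_j-\alpha-\kappa(z_jz_j^t-I)k_{j-1}\}+e_j.
\end{aligned} \tag{S12}
$$
Up to terms of $L^2$ norm $O(1)$ and $O(n^{-1/2})$ respectively,
$$
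F_j=\kappa(1-\chi_j)R^\circ z_jz_j^tR^\circ,\qquad e_j=(\chi_j-1)R^\circ z_j(Y_j-\kappa z_j^tk^\circ).
$$
Step 1, (S1) and Hölder's inequality give $|F_j|_2=o(n)$ and $|e_j|_2=o(\sqrt n)$. For unit vectors $f,f'$,
$$
|E_{j-1}\{(1-\chi_j)(f^tz_j)(z_j^tf')\}|\le C\{E_{j-1}(1-\chi_j)^2\}^{1/2},
$$
and the same bound holds with $Y_j$ in place of $z_j^tf'$. Hence $|E_{j-1}F_j|_2=o(\sqrt n)$ and $|E_{j-1}e_j|_2=o(1)$. Splitting each remainder into its conditional mean and a martingale difference gives
$$
\Big|\frac1n\sum_{i\le j}F_i\Big|_2=o(\sqrt n),\qquad \Big|\frac1n\sum_{i\le j}e_i\Big|_2=o(1). \tag{S13}
$$
The leading terms in (S12) are martingale differences, and $m/n\to0$. Consequently,
$$
|E_jk_n-k_j|_2=o(1),\qquad |k_j-k_{j'}|_2=o(1)\quad\text{for }|j-j'|\le m. \tag{S14}
$$

**Step 3: comparison with the recursion.** For $|j-j'|\le m$, the matrix $R_{[j]}-R_{[j']}$ is the sum of a bounded matrix of rank at most $m$ and a matrix of norm $O(1/K)$. Its Frobenius norm is therefore at most $C\sqrt m$.

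Compare the first lines of (3) and (S12), observation by observation. Before division by $n$, the martingale differences differ by $O(\sqrt{mp})=o(n)$ in $L^2$. Orthogonality and (S13) give $|B_a-R_a|_2=o(\sqrt n)$.

Next compare (S7) with the second line of (S12). By (S1), (S14) and the last bound, their martingale differences differ by $o(\sqrt n)$ in $L^2$. Thus $|h_a-k_{am}|_2=o(1)$.

The $k_j$ are bounded in $L^{2q}$, so (S14) also holds in $L^4$. Since $K\to\infty$, for $j\in I_a$ we obtain
$$
\ell_a(z_j,Y_j;\alpha,\alpha)=2Y_jz_j^tk_{j-1}-\kappa(z_j^tk_{j-1})^2+o(1)\quad\text{in }L^2. \tag{S15}
$$

**Step 4: the statistics $Q$ and $\hat c$.** Let $\chi_j$ now refer to the full sample, and put $\hat e_j=Y_j-\kappa z_j^tk_n^{(j)}$. Schur complements give
$$
(V^{-1})_{jj}=c\chi_j,\qquad (V^{-1}Y)_j=c\chi_j\hat e_j,\qquad n(Q-Q^{(j)})=c\chi_j\hat e_j^2. \tag{S16}
$$
Let $\bar k_j$ and $\Upsilon_j$ be the mean and covariance matrix of $k_n^{(j)}$ given the first $j-1$ observations. Then
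$$
E_j\hat e_j^2=(Y_j-\kappa z_j^t\bar k_j)^2+\kappa^2z_j^t\Upsilon_jz_j .
$$
By (S3) and (S14), $\bar k_j-k_{j-1}\to0$ in $L^2$, and hence in $L^4$. For a unit vector $f$, the conditional Efron–Stein inequality and (S3) give
$$
f^t\Upsilon_jf\le\sum_{i>j}E_{j-1}\big|f^t(k_n^{(j)}-k_n^{(j)(i)})\big|^2\le \frac Cn(1+E_{j-1}\hat\sigma_Y^2).
$$
So $E\|\Upsilon_j\|^2\le C/n^2$, and condition 4 gives $z_j^t\Upsilon_jz_j-\mathrm{tr}\,\Upsilon_j\to0$ in $L^2$. With Step 1 and (S16),
$$
n(E_j-E_{j-1})Q=c\,(E_j-E_{j-1})(Y_j-\kappa z_j^tk_{j-1})^2+o(1)\quad\text{in }L^2.
$$
By (S6) and (S15), the martingale differences of $nc(\hat\sigma_Y^2-\kappa\hat\theta)$ have the same expansion. Therefore $Q-c(\hat\sigma_Y^2-\kappa\hat\theta)$ has variance $o(1/n)$. Its mean tends to zero, since (S16) and (S14) give
$$
EQ=c(1-\kappa\alpha^tEk_n)+o(1)=c(1-\kappa\theta)+o(1).
$$

Likewise $E\hat c=c+o(1)$ by (S16). From $n\hat c=n-p+(1-\kappa)\mathrm{tr}\,R_K$ and (S3),
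$$
n(\hat c-\hat c^{(j)})=-\kappa(1-\kappa)\chi_j\,z_j^t(R_K^{(j)})^2z_j/n. \tag{S17}
$$
By Step 1 and condition 4, this is within $o(1)$ in $L^2$ of a quantity not involving observation $j$. The Efron–Stein inequality gives $\mathrm{var}(\hat c)=o(1/n)$.

**Step 5: uniformity and derivatives.** Let $D_n(\kappa)$ be either $Q-c(\hat\sigma_Y^2-\kappa\hat\theta)$ or $\hat c-c$. Identities (S16) and (S17) hold on $\mathcal D$. With (S2), (S4), the Efron–Stein inequality and the proof of Theorem 1, they show that the analytic functions
$$
ED_n(\kappa)\qquad\text{and}\qquad n\,\mathrm{cov}\{D_n(\kappa),D_n(\kappa_1)\}
$$
are uniformly bounded. By Step 4, they tend to zero at real arguments. By Montel's theorem and the identity theorem, they tend to zero locally uniformly in the interior. Taking $\kappa_1=\bar\kappa$ gives $nE|D_n-ED_n|^2\to0$ locally uniformly. Cauchy's formula now yields (S10) and its derivatives. ∎

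## S3 Lemmas for the proofs

Let $\tau$ denote either $\alpha$ or the mean of $Y_iz_i$ over a nonrandom set $J$ of at least $m/8$ indices. The *elementary vectors* are
$$
\tau,\qquad b_{a-1},\qquad R_{a-1}\tau,\qquad R_{a-1}H_ab_{a-1},\qquad R_{a-1}H_aR_{a-1}\tau .
$$
In the third and fifth, $J$ must lie in the blocks after $a$. Lemmas S.1 and S.2 use only conditions 1–2.

*Lemma S.1.* For nonrandom $f$,
$$
|H_af|_q\le C\|f\|,\qquad |H_a|_q\le C\sqrt n,\qquad E\|H_a\|^2\le Cn^{2/q}.
$$
Every elementary vector $u$ satisfies $|u|_q\le C\sqrt K$.

Proof. For i.i.d. centered elements of a Hilbert space, the Marcinkiewicz–Zygmund inequality gives $|\sum_{i\le m}U_i|_q\le C\sqrt m\,|U_1|_q$. With (S1), this gives the first two bounds and $|\tau|_q\le C\sqrt K$. The other elementary vectors are handled by (S2) and the independence of $H_a$ from the vector it multiplies.

For the operator norm, let $\Lambda=n^{1/q}$. Write $H_a=H'+H''$, where $H'$ and $H''$ are the centered contributions of the events $\|z_i\|^2\le\Lambda p$ and $\|z_i\|^2>\Lambda p$. Since $E\|z\|^{2q}\le Cp^q$,
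$$
E\|H''\|_F^2\le Cn\Lambda^{2-q}=Cn^{2/q}.
$$
Write $H'=n^{-1}\sum U_i$. Then $\|EU_1^2\|\le Cp$ and $E\,\mathrm{tr}\,U_1^4\le C\Lambda^{4-q}p^4$. Expanding the fourth power and using $\mathrm{tr}(U_1U_2U_1U_2)\le\mathrm{tr}(U_1^2U_2^2)$,
$$
E\|H'\|^4\le n^{-4}\big[mE\,\mathrm{tr}\,U_1^4+3m^2\,\mathrm{tr}\{(EU_1^2)^2\}\big]\le Cn\Lambda^{4-q}=Cn^{4/q}.\qquad∎
$$

*Lemma S.2.* Let $u_1,\dots,u_l$, $l\le4$, be elementary vectors, possibly with different $a$ and $\kappa$. Suppose $\prod\|u_j\|$ has $L^{q/2}$ norm at most $CK^2$. Let $\Psi$ be a nonrandom multilinear form with $|\Psi(u_1,\dots,u_l)|\le C\prod\|u_j\|$ for all arguments. Then $E|\Psi-E\Psi|=O(n^{-\eta})$, where $\eta>0$ depends only on $q$.

Proof. Put $\delta=1-2/q$. We first show that, for an elementary vector $u$ and any random $f$ with $\|f\|\le1$ that does not involve observation $i$,
$$
|u-u^{(i)}|_q\le CKn^{-1/2},\qquad E|f^t(u-u^{(i)})|^2\le CK^2n^{-1-\delta}. \tag{S18}
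$$
Consider $u=RHk$, where $R=R_{a-1}$, $H=H_a$, and $k$ is $b_{a-1}$ or $R\tau$. The matrix $H$ is independent of $k$ and $k^{(i)}$. There are three ways in which $u$ can involve observation $i$.

*(i) The index $i$ precedes block $a$.* By (S3),
$$
u-u^{(i)}=\frac{\chi_i}n\big\{RHR^{(i)}z_i\,e-\kappa R^{(i)}z_i\,z_i^tR^{(i)}Hk^{(i)}\big\},
$$
where $e$ is $Y_i-\kappa z_i^tk^{(i)}$ or $-\kappa z_i^tk^{(i)}$. Given the other observations, (S1) bounds the $L^q$ norm of this difference by
$$
Cn^{-1}\big\{\|H\|_F(1+\|k^{(i)}\|)+\sqrt p\,\|Hk^{(i)}\|\big\}.
$$
Further, (S3) and (S4) give
$$
|f^tRHR^{(i)}z_i|\le|f^tR^{(i)}HR^{(i)}z_i|+C\|H\|\,|f^tR^{(i)}z_i|.
$$
The conditional second moment of $f^t(u-u^{(i)})$ is thus at most $Cn^{-2}\|H\|^2(1+\|k^{(i)}\|)^2$. Independence and Lemma S.1 give (S18).

*(ii) The index $i$ lies in block $a$.* Then $u-u^{(i)}=Rz_iz_i^tk/n$, and (S1) gives (S18).

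*(iii) The index $i$ lies in $J$.* Then $u-u^{(i)}=RHRz_iY_i/|J|$. The two conditional bounds are $C\|H\|_F/|J|$ and $C\|H\|^2/|J|^2$, and Lemma S.1 gives (S18).

For the elementary vectors without $H$, a nonzero difference is $\chi_iR^{(i)}z_ie/n$, $Rz_iY_i/|J|$ or $z_iY_i/|J|$. In each case (S18) follows from (S1).

Now let $F=\Psi\prod_j\pi(\|u_j\|^2/\Lambda^2)$ with $\Lambda\ge1$. Here $\pi$ is a smooth function with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[4,\infty)$. Regard $F$ as a function of the real and imaginary parts of $\mathbf u=(u_1,\dots,u_l)$. Its gradient and Hessian have norm at most $C\Lambda^3$. Since $\min(s,s^2)\le s^{q/2}$ for $s\ge0$,
$$
|F(\mathbf u)-F(\mathbf u^{(i)})|\le|\nabla F(\mathbf u^{(i)})\cdot(\mathbf u-\mathbf u^{(i)})|+C\Lambda^3\|\mathbf u-\mathbf u^{(i)}\|^{q/2}.
$$
The gradient here does not involve observation $i$. By (S18) and the Efron–Stein inequality,
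$$
E|F-EF|^2\le C\Lambda^6(K^2n^{-\delta}+K^qn^{1-q/2})\le C\Lambda^6K^4n^{-\delta}.
$$
The Hölder and Markov inequalities give $E|\Psi-F|\le CK^2(\sqrt K/\Lambda)^{q\delta}$. Take $\Lambda=n^{\delta/12}$ and recall that $K\le n^{o(1)}$. ∎

*Lemma S.3.* Under the conditions of Theorem 5 with $\Sigma=I$, $\|\hat\Sigma_0-I\|\le C\Delta$ with probability tending to one, where $\Delta=K(n/N)^{1/3}$.

Proof. Let $\Lambda=(N/n)^{1/3}$. For $s\ge1/2$, let $A(s)$ be the average of $zz^t1\{\|z\|^2\le s\Lambda p\}$ over part $0$. The Cauchy–Schwarz and Markov inequalities give $(1-C/\Lambda)I\preceq EA(s)\preceq I$.

We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $p\times p$ matrices with $\|U_i\|\le b$ and $\|\sum EU_i^2\|\le\sigma^2$, it states that
$$
\Pr\Big(\big\|\textstyle\sum U_i\big\|\ge x\Big)\le2p\exp\{-x^2/(2\sigma^2+2bx/3)\}.
$$
Here we may take $b=\sigma^2=s\Lambda p/N'$, and $\Lambda p\log n/N'\le C\Delta^2$. So, with probability tending to one,
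$$
\|A(s)-EA(s)\|\le C(\Delta\sqrt s+\Delta^2s)
$$
simultaneously for all powers of two $s\in[1/2,2n^2]$.

On this event, $A(1/2)\succeq(1-C\Delta)I\succeq I/2$. The set $\{i:\|z_i\|^2\le\Lambda p/2\}$ is then admissible, so $\hat\Sigma_0\succeq(1-C\Delta)I$.

For the upper bound, let $\vartheta=\|\hat\Sigma_0\|$. Markov's inequality for the trace gives $\vartheta\le n^2$ with probability tending to one. Every retained point has $\|z_i\|^2\le\vartheta\Lambda p$. Hence $\hat\Sigma_0\preceq A(s)$ for a power of two $s\in[\vartheta,2\vartheta]$. This gives $\vartheta\le1+C(\Delta\sqrt\vartheta+\Delta^2\vartheta)$, and therefore $\vartheta\le1+C\Delta$. ∎
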